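# Tight Regret Bounds for Streaming Bandits with Expert Advice against Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandits with expert advice, the standard model of adversarial contextual bandits, each of $N$ experts recommends one of $K$ arms in each of $T$ trials. Classical algorithms store a weight for every expert. Existing memory–regret trade-offs for related problems assume that the input is fixed in advance or that all losses are revealed.

We determine the trade-off when feedback is bandit and the input reacts to the learner's pulls. For a small constant $c$ and any memory of $S\le cN$ bits, the minimax regret is
$$\widetilde\Theta\left(\min\left\{T,\ \sqrt{KNT/S}+KT\sqrt{N/S^3}\right\}\right).$$
Thus, in the sublinear-memory regime, regret $\varepsilon T$ over a long horizon takes $\widetilde\Theta((K^2N/\varepsilon^2)^{1/3})$ bits. The lower bound loses only a constant factor, and the upper bound loses $O(\log^7N)$. The same proofs settle full feedback for every $K$. For $K\le\sqrt N$, they show that bandit feedback multiplies the required memory by $\widetilde\Theta(K^{1/3})$.

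## 1 Introduction

Multi-armed bandits (MABs) model a learner that sees only the outcome of its own action. In applications such as recommendation and ranking, the right action also depends on a context, and the learner competes with a large class of policies. Auer et al. [ACFS02] formalized this as *bandits with expert advice*. With $N$ experts and $K$ arms, regret $\widetilde O(\sqrt{KT})$ is achievable even against an adversary that adapts to past pulls [ACFS02, BLL+11]. These algorithms store $N$ weights.

The streaming literature asks what can be done with less. For stochastic arms arriving in one pass, Wang [Wan23] showed that storing $o(K)$ arms raises the optimal regret to $\Theta(K^{1/3}T^{2/3})$, and He, Ye and Zhang [HYZ25] treated multiple passes. For adversarial losses fixed in advance, the full-feedback experts problem has regret $\widetilde\Theta(\sqrt{NT/S})$ with $S$ bits [SWXZ22, PR23].

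An adaptive environment is harder. A small-memory learner works with a small pool of experts, and its actions reveal that pool to the adversary. Peng and Rubinstein [PR23] studied the case where the learner announces an expert and then sees every loss. They showed that the memory needed for regret $\varepsilon T$ lies between $\widetilde\Omega(\sqrt{N/\varepsilon})$ and $\widetilde O(\sqrt N/\varepsilon)$. Their algorithm evaluates experts without acting on them. A bandit learner cannot do this freely, since every observation requires a visible pull. We know of no published trade-off for this setting.

**Our Contributions.** Let $\nu=K$ for bandit feedback and $\nu=1$ for full feedback, and define
$$\mathcal R=\min\left\{T,\ \sqrt{\frac{\nu NT}{S}}+T\sqrt{\frac{\nu N\min\{K,S\}}{S^3}}\right\}.$$
We prove that regret $\Omega(\mathcal R)$ is necessary (Theorem 1) and that $O(\mathcal R\log^7N)$ is achievable (Theorem 2). For bandit feedback, $\mathcal R$ is the expression in the abstract, since both equal $T$ when $K>S$.

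The following table gives the memory needed for regret $\varepsilon T$. It assumes that $T\ge N^2$, that $\varepsilon$ is below a small constant, and that the entry is at most $N/\mathrm{polylog}(N)$.

| Feedback | Bits of memory |
|---|---|
| Bandit | $\widetilde\Theta\big((K^2N/\varepsilon^2)^{1/3}\big)$ |
| Full | $\widetilde\Theta\big(\min\{(KN/\varepsilon^2)^{1/3},\ \sqrt N/\varepsilon\}\big)$ |

The first row is our main result. Up to logarithmic factors, it says that an adaptive contextual bandit can be learned in sublinear memory exactly when $K\ll N$.

**Our Techniques.** The lower bound plants slightly better experts and weakens them as the learner uses them. It repeats the advice for $\Theta(K)$ trials while forcing the learner to change arms. The learner therefore exposes good experts faster than it can find new ones. The key step is an *insertion lemma*, which shows that many planted experts stay unexposed, except with exponentially small probability.

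The algorithm caps the weights of the experts it is testing. It makes an expert permanent with a probability matched to the information that the current trial reveals about it. So every expert is either permanent or sufficiently hidden. The weight removed by the caps becomes a gain for the learner, and this gain bounds both the pool size and the cost of restarting. One learning rate suffices. This matters because optimal regret on all time scales at once is impossible under bandit feedback [DGS15].

### 1.1 Related Work

Streaming stochastic MABs are studied in [AW20, AKP22, Wan23, HYZ25], and streaming experts in [SWXZ22, PZ23, PR23, WZZ23]. For adversarial MABs without advice, [XZ21, BGW+26, BCC26] give low-memory algorithms. Appendix D of [XWH+26] reports regret $\widetilde O(\sqrt{KT})$ with polylogarithmic memory in the oblivious model of [BGW+26].

Our lower bound follows the outline of [PR23]: plant more good experts than the memory can hold, attack those in use, and take a union bound over memory states. The tracing score comes from fingerprinting codes [Tar03, SU15], which also underlie the streaming separation of [KMNS21]. Finding one biased coordinate under information constraints is the hide-and-seek problem of [Sha14].

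Our algorithm shares with [PR23] the idea of testing sampled experts before keeping them. Hiding a streaming algorithm's randomness through differential privacy is due to [HKM+20] and was applied to experts in [WZZ23]. Our promotion rule is related to individual privacy accounting [FZ21] and target charging [CL23]. We also use capped weights [WK08], the CUSUM statistic [Pag54], a continuous form of geometric resampling [NB13], and optimistic loss estimates [Neu15]. The proofs below rely only on the standard inequalities in Appendix A.

### 1.2 Preliminaries

**Bandits with expert advice.** Let $2\le K\le N$. In trial $t$, the adversary chooses advice $e_t\in[K]^N$ and losses $\ell_t\in[0,1]^K$, using its own randomness and the earlier pulls. The learner sees $e_t$ and pulls an arm $a_t$. It then sees $\ell_t(a_t)$ under *bandit feedback*, or all of $\ell_t$ under *full feedback*.

**Regret minimization.** The learner minimizes the expectation of
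$$R_T=\sum_{t=1}^T\ell_t(a_t)-\min_{i\in[N]}\sum_{t=1}^T\ell_t(e_t(i)).$$

**Memory.** An $S$-bit learner carries one of at most $2^S$ states between trials. The lower bound also gives it a free clock, a free private random string, and unlimited workspace within a trial. The upper bound counts all workspace and uses only fresh random bits.

Notation introduced in Section 2 is local to that section.

## 2 The Tight Regret Lower Bound

**Theorem 1.** *There is a constant $c>0$ with the following property. For either feedback model, all $2\le K\le N$, $1\le S\le cN$ and $T\ge1$, there is a randomized adaptive adversary against which every $S$-bit learner has $\mathbb E[R_T]\ge c\,\mathcal R$.*

Our adversary does not depend on the learner, so we may fix the learner's random string and treat it as deterministic.

### 2.1 The Hard Distribution

Set $\delta=2^{-22}$, $c_0=1/320000$, $C_0=800/(c_0^2\delta)$ and $C_1=2048C_0$. If $T<C_1$, one trial with two disagreeing experts and a random correct arm gives expected regret $1/2$, which suffices. Otherwise let
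$$d=\min\{\lfloor K/2\rfloor,\ S,\ \lfloor T/C_1\rfloor\}.$$
Let $L=\lceil\delta d\rceil$ for bandit feedback and $L=1$ for full feedback.

A *stage* has $L$ trials, and a *phase* has $B$ stages. Take $m=16(S+2)$ and $B=\lceil C_0m^2/(dL)\rceil$ if this gives $BL\le T$. Otherwise take $m=32d$ and $B=\lfloor T/L\rfloor$, in which case only one phase fits. In both cases $m\ge d$, the number $m$ is a multiple of $16$, and
$$C_0m^2/d\le BL=O(\min\{T,S^2/d\}).\tag{1}$$
Complete phases cover $T'\ge T/2$ trials. All arms have equal loss in the remaining trials.

Let $M$ be the largest multiple of $d$ that is at most $N/2$, and put
$$\Gamma=S+10,\qquad n=\left\lceil\frac{BL}{\delta d}\right\rceil,\qquad \tau=5\sqrt n,\qquad \gamma^2=\min\left\{\frac14,\ \frac{M}{2048B\Gamma}\right\}.$$
For small $c$ we have $M\ge N/4$, $m\le M/100$ and $2^{-M/16}\le e^{-\Gamma}$. Let $\phi(v)=\min\{1,\max\{0,2-v\}\}$. A *gain* $g\in[-1,1]$ stands for the loss $(1-g)/2$.

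> **A hard adaptive distribution**
>
> 1. Use $d$ pairs of arms $(j,\pm1)$. Split $M$ *columns* equally into $d$ groups, and let $j(i)$ be the group of column $i$. Each column has two experts $(i,\pm1)$. Other arms have gain $0$, and other experts copy expert $(1,+1)$.
> 2. Once, draw independent types $\sigma_i\in\{0,\pm1\}$, where each nonzero value has probability $m/(2M)$. If $\sigma_i\ne0$, call column $i$ and expert $(i,\sigma_i)$ *special*.
> 3. Start every phase with scores $s_0(i)=0$. In its stage $u$:
>    - Set $\lambda_u(i)=\sigma_i\,\phi(\sigma_is_{u-1}(i)/\tau)$.
>    - Draw independent uniform values $z_u(j)\in[-1,1]$. Then draw independent signs $x_u(i)$ with means $\gamma\lambda_u(i)z_u(j(i))$.
>    - Throughout the stage, expert $(i,b)$ recommends arm $(j(i),b\,x_u(i))$.
>    - Arm $(j,b)$ has gain $b\,z_u(j)$ while pair $j$ is open, and gain $0$ while it is closed. A pair is *closed* if it was pulled earlier in this stage, or if it was pulled while open in $n$ earlier stages of this phase.
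>    - Let $y_u(j)=b$ if arm $(j,b)$ is pulled while open, and let $y_u(j)=0$ if there is no such pull.
>    - With $j=j(i)$, set $s_u(i)=s_{u-1}(i)+\xi_u(i)$, where
>    $$\xi_u(i)=y_u(j)\cdot\frac{1-z_u(j)^2}{2}\cdot\frac{x_u(i)}{1+\gamma\lambda_u(i)z_u(j)x_u(i)}.$$

We have $|\xi_u(i)|\le|y_u(j(i))|$, so a score has at most $n$ nonzero increments per phase. At any time, at most $L-1+BL/n\le2\delta d$ pairs are closed.

### 2.2 A Fingerprinting Lemma

**Lemma 2.1.** *Fix a stage and a group $j$. Condition on the types, on all earlier stages, and on this stage's draws for the other groups. Write $z=z_u(j)$ and $y=y_u(j)$, and let all sums range over group $j$. Let $\mu$ be the number of special columns in the group, and let $W=\sum_i\sigma_ix_u(i)$. Then:*

1. $\mathbb E[yz]=\gamma\sum_i\mathbb E[\lambda_u(i)\xi_u(i)]$.
2. $\mathbb E[zW]=\frac\gamma3\sum_i|\lambda_u(i)|$.
3. *If $D$ indicates that pair $j$ is closed in a given trial of the stage, or indicates that it is open, then $|\mathbb E[DzW]|\le4\gamma\mu\sqrt{\mathbb E[D]}$.*

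*Proof.* Drop the index $u$, and let $x$ be the group's vector of signs. Before the learner first pulls pair $j$ in this stage, none of its feedback involves $z$. For full feedback this holds because $L=1$. Hence $y$ and $D$ are functions of $x$ alone.

For any function $F$, let $g(z)=\mathbb E[F(x)\mid z]$. Integration by parts gives $\mathbb E[zg(z)]=\mathbb E[\frac{1-z^2}2g'(z)]$. Differentiating the product law of $x$ yields
$$\mathbb E[zF(x)]=\gamma\,\mathbb E[F(x)U],\qquad U=\frac{1-z^2}2\sum_i\frac{\lambda(i)x(i)}{1+\gamma\lambda(i)zx(i)}.\tag{2}$$
Taking $F=y$ proves the first claim. The second follows from $\mathbb E[z^2]=1/3$.

For the third, let $\bar z=\mathbb E[z\mid x]$. By (2), $\bar z=\gamma\mathbb E[U\mid x]$. Given $z$, the variable $U$ is a sum of $\mu$ independent centered terms bounded by $1$, so $\mathbb E[U^4]\le3\mu^2$. Therefore $\|\bar z\|_4\le\min\{1,3^{1/4}\gamma\sqrt\mu\}$. Centering $W$ given $z$ similarly gives $\|W\|_4\le\gamma\mu+\frac32\cdot3^{1/4}\sqrt\mu$. By Hölder's inequality,
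$$|\mathbb E[DzW]|=|\mathbb E[D\bar zW]|\le\sqrt{\mathbb E[D]}\,\|\bar z\|_4\|W\|_4\le4\gamma\mu\sqrt{\mathbb E[D]}.\qquad\square$$

**Lemma 2.2.** *The learner's expected total gain is at most $c_0\gamma T'/2$.*

*Proof.* Let $\Phi(v)=\int_0^v\phi$, so $\Phi\le3/2$. Since $\phi$ is $1$-Lipschitz, $\phi(v)h\le\Phi(v+h)-\Phi(v)+h^2/2$. Apply this with $v=\sigma_is_{u-1}(i)/\tau$ and $h=\sigma_i\xi_u(i)/\tau$. Summing over a phase gives, for each special column,
$$\sum_u\lambda_u(i)\xi_u(i)\le\frac{3\tau}2+\frac n{2\tau}\le2\tau.$$
The learner's gain in stage $u$ is $\sum_jy_u(j)z_u(j)$. By Lemma 2.1, its expected gain per phase is at most $2\gamma\tau m=10\gamma m\sqrt n$. This is at most $c_0\gamma BL/2$ by (1) and $n\le2BL/(\delta d)$. $\square$

### 2.3 An Insertion Lemma

Call a special column *safe* after stage $u$ if $\sigma_is_u(i)\le\tau$. A safe column has $|\lambda_{u+1}(i)|=1$. We now use the memory bound to show that many columns are safe.

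**Lemma 2.3 (Insertion Lemma).** *Run one phase from a fixed memory state, with the types drawn from their prior. Fix $0\le u_0\le B$, and let $Y$ count the safe columns after stage $u_0$. Then*
$$\Pr[Y\le m/16]\le6e^{-\Gamma}+2^{-m/16}.$$

*Proof.* We show that almost every outcome remains plausible after one more safe column is added, for many choices of that column. This forces the probabilities $\Pr[Y=r]$ to grow geometrically for small $r$. All sums and products over stages stop at $u_0$.

**Configurations.** Let the *message* $w_u$ consist of $y_u$ and the memory state after stage $u$. It is determined by $(w_{<u},z_u,x_u)$ and takes at most $2^S3^d\le e^{2S}$ values. A *configuration* $\omega$ lists the types, the values $z_u$, the messages, and the signs of the special columns. It determines $Y$.

Let $\mathcal F_u$ consist of the configuration through stage $u-1$, together with $z_u$ and the special signs of stage $u$. Given $\mathcal F_u$, the other signs of stage $u$ are independent and uniform. Let $q_u$ be the conditional probability of the realized message $w_u$. For a nonspecial column $i$, put
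$$\beta_u(i)=\mathbb E[x_u(i)\mid\mathcal F_u,w_u],\qquad v_i=\gamma^2\sum_u\beta_u(i)^2.$$
Given the values $z_u$, the probability of $\omega$ is
$$f(\omega)=\Pr[\sigma]\cdot\prod_{i:\sigma_i\ne0}\prod_u\frac{1+\gamma\lambda_u(i)z_u(j(i))x_u(i)}2\cdot\prod_uq_u.$$

**Inserting a column.** Fix $\omega$ with $f(\omega)>0$ and a nonspecial column $i$. Abbreviate $\beta_u=\beta_u(i)$, $z_u=z_u(j(i))$ and $y_u=y_u(j(i))$. Form $\omega'$ by giving column $i$ a type $b\in\{\pm1\}$ and signs $\chi\in\{\pm1\}^{u_0}$, keeping everything else fixed.

The scores of the other special columns do not change. The intensity $\lambda_u$ of the new column is determined by $b$, $\chi_{<u}$ and the earlier stages of $\omega$. By Bayes' rule, $q_u$ is multiplied by $1+\beta_u\chi_u$. Writing $a_u=\gamma\lambda_uz_u\beta_u$, we get
$$\frac{f(\omega')}{f(\omega)}\ge\frac m{2M}\,\widetilde P_{i,b}(\chi)\prod_u(1+a_u),\tag{3}$$
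where $\widetilde P_{i,b}$ is the probability law with transitions
$$\widetilde P_{i,b}(\chi_u\mid\chi_{<u})=\frac{(1+\gamma\lambda_uz_u\chi_u)(1+\beta_u\chi_u)}{2(1+a_u)}.$$

**One of the two types is likely to be safe.** Under $\widetilde P_{i,b}$, the conditional mean of the score increment in stage $u$ is $y_u\frac{1-z_u^2}2\frac{\beta_u}{1+a_u}$. The sum of these means differs from $\sum_uy_u\frac{1-z_u^2}2\beta_u$ by at most
$$\gamma\sum_u|y_u|\beta_u^2\le\sqrt{nv_i}.$$
The latter sum does not depend on $b$ or $\chi$. Choose $b$ so that $b\sum_uy_u\frac{1-z_u^2}2\beta_u\le0$.

The martingale part of the score has variance at most $n$. If $v_i\le1$, Chebyshev's inequality and $\tau=5\sqrt n$ show that the new column is safe with probability at least $15/16$. In every case, this probability is at least $15/16-v_i$.

Let $A_u=a_1+\dots+a_u$. Since $|a_u|\le1/2$, we have $\prod_u(1+a_u)\ge e^{A_{u_0}-v_i}\ge1-|A_{u_0}|-v_i$. Consequently,
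$$\sum_{b=\pm1}\widetilde{\mathbb E}_{i,b}\Big[\mathbf 1_{\rm safe}\prod_u(1+a_u)\Big]\ge\frac{15}{16}-2v_i-\sum_{b=\pm1}\widetilde{\mathbb E}_{i,b}|A_{u_0}|.\tag{4}$$

**The error terms are small.** Let $\psi(a)=\sqrt{a^2+2^{-10}}$. Then $\psi(a)\ge|a|$, $\psi(0)=1/32$, $|\psi'|\le1$ and $\psi''\le32$. Apply Taylor's theorem in each stage and sum over the nonspecial columns:
$$\sum_{i,b}\widetilde{\mathbb E}_{i,b}|A_{u_0}|\le\frac M{16}+\Xi+32\sum_iv_i,\qquad \Xi=\gamma\sum_u\sum_ic_u(i)\beta_u(i).\tag{5}$$
Here $c_u(i)=z_u(j(i))\sum_b\widetilde{\mathbb E}_{i,b}[\psi'(A_{u-1})\lambda_u]$ lies in $[-2,2]$ and is determined by $\mathcal F_u$.

Call $\omega$ *good* if it satisfies the following three conditions. Each fails with probability at most $e^{-\Gamma}$.

- *There are at most $M/16$ special columns.* By the Chernoff bound, this fails with probability at most $2^{-M/16}$.
- *$\Xi\le M/16$.* Jensen's inequality gives $\mathbb E[e^{\theta\langle c_u,\beta_u\rangle}\mid\mathcal F_u]\le\mathbb E[e^{\theta\langle c_u,x_u\rangle}\mid\mathcal F_u]\le e^{2\theta^2M}$ for all $\theta$. So the failure probability is at most $\exp(-M/(2048\gamma^2B))$.
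- *$\sum_iv_i\le6M/2048$.* Since $\mathbb E[1/q_u\mid\mathcal F_u]\le e^{2S}$, Markov's inequality gives $\sum_u\ln(1/q_u)\le2SB+\Gamma$, except with probability $e^{-\Gamma}$. Lemma A.2 then gives $\sum_iv_i\le6\gamma^2B\Gamma$.

For good $\omega$, inequality (5) shows that the sum of (4) over nonspecial columns is at least
$$M\left(\left(\tfrac{15}{16}\right)^2-\tfrac1{16}-\tfrac1{16}-\tfrac{34\cdot6}{2048}\right)\ge\frac M2.$$
By (3), the configurations obtained by inserting a safe column into $\omega$ have total probability at least $(m/4)f(\omega)$.

**Counting.** A configuration with $r+1$ safe columns arises from at most $r+1$ safe insertions. Summing over $\omega$ and integrating over the values $z_u$ gives
$$\frac m4\Pr[Y=r,\ \text{good}]\le(r+1)\Pr[Y=r+1].$$
For $r+1\le m/8$, it follows that $\Pr[Y\le r]\le3e^{-\Gamma}+\frac12\Pr[Y\le r+1]$. Iterating $m/16$ times from $r=m/16$ proves the lemma. $\square$

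### Proof of Theorem 1

The memory state at the start of a later phase may depend on the types. Given the types and that state, however, the phase evolves as in Lemma 2.3. We may therefore sum the failure probability over all states.

When $m=16(S+2)$, this sum is at most $2^S(6e^{-\Gamma}+2^{-S-2})\le1/2$. In the other case there is one phase, with a fixed initial state, and $6e^{-\Gamma}+2^{-2d}\le1/2$. So the expected number of safe columns before every stage is at least $m/32$.

Fix a trial. Let $D_j$ indicate that pair $j$ is closed, and let $\mu_j$ count the special columns of group $j$. We have $\mathbb E[\mu_j^2]\le2(m/d)^2$ and $\sum_jD_j\le2\delta d$. By Lemma 2.1 and Cauchy–Schwarz, the special experts together have expected gain at least
$$\frac{\gamma m}{96}-4\gamma\sqrt{2m^2/d}\,\sqrt{2\delta d}=\frac{\gamma m}{96}-\frac{\gamma m}{256}\ge\frac{\gamma m}{200}.$$

Let $\mu=\sum_j\mu_j$. Let $g$ be the average total gain of the special experts, in expectation given the types, with $g=0$ if $\mu=0$. We have shown that $\mathbb E[\mu g]\ge\gamma mT'/200$. Also $g\le4\gamma T'$ by the third claim of Lemma 2.1, and $\mathbb E[\mu^2]\le2m^2$. Cauchy–Schwarz gives
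$$(\gamma mT'/200)^2\le2m^2\cdot4\gamma T'\cdot\mathbb E[\max\{g,0\}].$$
The two experts of a column have opposite gains, so the best expert's gain is never negative. Its expectation is thus at least $\mathbb E[\max\{g,0\}]\ge c_0\gamma T'$. With Lemma 2.2, we obtain $\mathbb E[R_T]\ge c_0\gamma T'/4$.

**Wrapping up.** By (1),
$$\gamma^2=\Omega\left(\min\left\{1,\ \frac{NL}S\left(\frac1T+\frac d{S^2}\right)\right\}\right).$$
If $d=\lfloor K/2\rfloor$, then $L=\Omega(\nu)$ and the theorem follows. Otherwise $d=S$, or $d=\Theta(T)$ with $d\le S$. In these cases bandit feedback gives $\gamma=\Omega(1)$, and full feedback gives $1/T+d/S^2=\Omega(1/T+1/S)$. Each implies $\gamma T=\Omega(\mathcal R)$. $\square$

## 3 The Probabilistic Regret Upper Bound for One Block

The algorithm works in *blocks* and erases its memory between them. In this section we analyze one block with exact sampling and no memory cutoff. Section 4 implements it in $S$ bits.

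Let $\Lambda=\lceil300\ln N\rceil$, and fix an integer $k$ with $\Lambda\le k\le N$. Set
$$p=k/N,\qquad R=\Lambda^5/p,\qquad K'=\min\{K,k\},\qquad\kappa=e^{-\Lambda}.$$
Let $H$ be the least power of two that is at least $7k^2/K'$, so $H\le7N^2$. Fix a learning rate $\eta$ with
$$\eta\nu\le1,\qquad\eta^2\nu\ge RK'/k^2.\tag{6}$$
Trials are numbered from $1$ within the block. A *dyadic interval* is a set of trials $(j2^r,(j+1)2^r]\subseteq(0,H]$.

A stored expert is either a *scout* or a *veteran*. To *promote* a scout is to make it a veteran for the rest of the block. Each stored expert has a weight $w(i)=e^{h(i)}$, and each scout also has a counter $Q(i)$. Let $V$ be the total stored weight, and let $V_a$ be the weight currently recommending arm $a$.

> **Capped Weights with Random Promotion (one block)**
>
> Start with expert $1$ as a veteran, $h(1)=-\Lambda$, and $P_0=0$. In trial $t=1,\dots,H$:
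>
> 1. **Hire.** For each dyadic interval starting with trial $t$, hire each expert for that interval independently with probability $p$. A hired expert that is not stored becomes a scout with $h=-\Lambda$ and $Q=0$.
> 2. **Normalize.** Repeat the following until tails appears, and let $b_t$ be the number of heads.
>    - Toss a coin with heads probability $1/(1+e^{\Lambda(V/k-2)})$.
>    - Promote each scout independently with probability $(w(i)/k)^2$.
>    - On heads, add $1$ to every $h(i)$. Then replace each scout's $h(i)$ by $\min\{h(i),0\}$.
> 3. **Pull.** Pull $a_t$ drawn from $\pi(a)=(V_a+\kappa)/(V+K\kappa)$. Draw an exponential variable $G_t$ with mean $1/\pi(a_t)$. Promote each scout recommending $a_t$ independently with probability $\min\{1,(w(i)G_t/k)^2\}$.
> 4. **Estimate.** Under bandit feedback, let $z_t(a_t)$ be $\ln(1+\min\{1,\eta\ell_t(a_t)G_t\})$ rounded down to a multiple of $4^{-\Lambda}$, and let $z_t(a)=0$ for other arms. Under full feedback, let $z_t=\eta\ell_t$.
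> 5. **Update.** Set $P_t=P_{t-1}+b_t-\eta\ell_t(a_t)+7\eta^2\nu$. For each stored expert, set $h(i)\leftarrow\max\{-\Lambda,\ h(i)-z_t(e_t(i))\}$. For each scout, set
> $$Q(i)\leftarrow\max\{0,\ Q(i)+b_t-z_t(e_t(i))-(P_t-P_{t-1})/2\}.$$
> 6. **Review.** Promote every scout with $Q(i)\ge R$. Discard every scout that has $Q(i)<3\Lambda$ and no hiring interval extending past $t$. End the block if $P_t\ge6R$.

Given the coin tosses, the pulls and the variables $G_t$, an expert's state evolves without reference to any other expert's weight. This is the reason for randomizing both the normalization and the importance weight.

**Proposition 3.1.** *Against any adaptive adversary, the following hold with probability at least $1-N^{-20}$.*

1. *Every $b_t$ is at most $2\Lambda$, and $O(\Lambda^2k)$ experts are stored at any time.*
2. *The block ends by the rule in Step 6, unless the horizon ends first.*
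3. *If the block has $t$ trials, its regret is at most $7\eta\nu t$ when it ends by that rule, and at most $7\eta\nu t+4R/\eta$ otherwise.*

We condition on the earlier blocks and on the adversary's randomness. For every expert, stored or not, define
$$Z_t(i)=\sum_{s\le t}\big(b_s-z_s(e_s(i))\big),\qquad X_t(i)=Z_t(i)-P_t/2.$$
A scout's counter after Step 5 equals the largest value of $X_t(i)-X_s(i)$ over intervals $(s,t]$, possibly empty, throughout which it has been a scout.

### 3.1 An Overflow Lemma

Let $V_t$ be the total weight in Step 3, and let $V_t^+=\sum_iw(i)e^{-z_t(e_t(i))}$, using the weights of that step.

**Lemma 3.2.** *With probability at least $1-N^{-100}$:*

- **(G1)** *No toss gives tails while $V<k$ or heads while $V>3k$. Consequently $V\le9k$ always, $V_t\ge k$, and $b_t\le2\Lambda$.*
- **(G2)** *For every interval $I$, $\ \sum_{t\in I}\big(\eta\ell_t(a_t)+\ln(V_t^+/V_t)\big)\le6\eta^2\nu|I|+\Lambda$.*
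- **(G3)** *For all $i$ and $t$, $\ \sum_{s\le t}z_s(e_s(i))\le\eta\sum_{s\le t}\ell_s(e_s(i))+\Lambda$.*

*Proof.* Each toss violates (G1) with probability at most $\kappa$. Until the first violation, $V\le3ek$ after each heads, and the other steps add at most $N\kappa$ per trial. So $V\le9k$. Expert $1$ then has $-\Lambda\le h(1)\le\ln(9k)$, which gives $b_t\le2\Lambda$. Thus (G1) fails with probability at most $H(2\Lambda+1)\kappa$. We stop the processes below at the first violation.

Under bandit feedback, put $y=\eta\ell_t(a_t)G_t$. Then $1-e^{-z_t(a_t)}\ge y-y^2-\kappa$. Also $V_a/V_t\ge\pi(a)-\kappa$ for every arm. Hence
$$\mathbb E[V_t^+/V_t\mid a_t=a]\le1-\eta\ell_t(a)+2\eta^2/\pi(a)+2\kappa.$$
Using $e^x(1-x)\le1$ and averaging over $a$, we get
$$\mathbb E[e^{\eta\ell_t(a_t)}V_t^+/V_t]\le1+2e\eta^2K+2e\kappa.$$
Under full feedback, $V_t^+/V_t\le\sum_a\pi(a)e^{-\eta\ell_t(a)}+K\kappa$. Hoeffding's lemma then bounds the same expectation by $e^{\eta^2/4}+eK\kappa$. Both bounds are at most $1+6\eta^2\nu$, because $\eta^2\nu\ge N^{-2}$. Ville's inequality, applied from each starting trial, gives (G2).

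Finally, $\mathbb E[e^{z_t(a)}]\le e^{\eta\ell_t(a)}$ for every arm in both models. Ville's inequality, applied to each expert, gives (G3). $\square$

When heads appears, a scout of weight $w$ loses weight $\max\{0,ew-1\}$ to the cap. Call this its *overflow*. Let $F_i(I)$ be the overflow of expert $i$ during an interval $I=(s,t]$, and let $F(I)=\sum_iF_i(I)$.

**Lemma 3.3 (Overflow Lemma).** *Assume (G1) and (G2). For every interval $I=(s,t]$,*
$$P_t-P_s\ge\frac{F(I)}{9k}+\eta^2\nu|I|-2\Lambda.\tag{7}$$
*If $i$ is a scout throughout $I$, then*
$$F_i(I)\ge X_t(i)-X_s(i)+\frac{F(I)}{18k}-2\Lambda.\tag{8}$$

*Proof.* A heads with total overflow $f$ changes $V$ to $eV-f$. Since $eV\le9k$, it raises $\ln V$ by at most $1-f/(9k)$. The total weight before Step 2 of trial $r+1$ is at most $V_r^++N\kappa$, and $V_r^+\ge k/e\ge1$.

Now telescope $\ln V$ across $I$. The initial weight is at most $9k$, and $V_t^+\ge k/e$. This gives
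$$\sum_{r\in I}\big(b_r+\ln(V_r^+/V_r)\big)\ge\frac{F(I)}{9k}-\ln(9e)-HN\kappa\ge\frac{F(I)}{9k}-4.$$
Combining this with (G2) and the definition of $P$ proves (7).

A cap lowers $h(i)$ by at most the corresponding overflow, because $\ln x\le x-1$. A scout has $h(i)\in[-\Lambda,0]$, so $F_i(I)\ge Z_t(i)-Z_s(i)-\Lambda$. Substituting $Z=X+P/2$ and (7) proves (8). $\square$

**Lemma 3.4.** *With probability at least $1-N^{-50}$, the algorithm stores $O(\Lambda^2k)$ experts at all times.*

*Proof.* Assume (G1) and (G2). The stopping rule gives $P_t\le6R+2\Lambda+7$. By (7), the total overflow in the block is at most $63kR$. We count four kinds of experts.

*Currently hired scouts.* By Proposition A.1, each dyadic interval hires at most $3k$ experts, except with probability $\kappa$. A trial lies in $O(\Lambda)$ such intervals.

*Scouts with $Q(i)\ge3\Lambda$ after trial $t$.* By (8), each has an interval $I_i$ ending at $t$ with $F_i(I_i)\ge1+F(I_i)/(18k)$. Group these scouts by the integer $r$ for which the right side lies in $[2^r,2^{r+1})$. There are $O(\log R)=O(\Lambda)$ groups. In one group, the longest interval contains all the others and has total overflow below $36k\cdot2^r$. Each member contributes at least $2^r$, so the group has at most $36k$ members.

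*Veterans from Step 6.* By (8), each has overflow at least $R-2\Lambda\ge R/2$. There are at most $126k$ of them.

*Randomly promoted veterans.* The promotion probabilities after one toss sum to at most $V/k^2\le9/k$. Over the block, these sum to $O(H\Lambda/k)=O(\Lambda k)$.

For Step 3, we have $\pi(a_t)G_t\le\Lambda$ in all trials, except with probability $H\kappa$. The promotion probabilities in trial $t$ then sum to at most $100\Lambda^2\zeta_t$, where
$$\zeta_t=\sum_{\text{scouts }i:\ e_t(i)=a_t}\frac{w(i)^2}{(V_{a_t}+\kappa)^2}\in[0,1].$$
Scout weights are at most $1$, so the conditional mean of $\zeta_t$ is at most $k^{-1}\sum_a\min\{1,V_a\}\le9K'/k$. Proposition A.1 gives $\sum_t\zeta_t=O(HK'/k+\Lambda)=O(k)$. A second application, to the promotion coins, bounds the number of random promotions by $O(\Lambda^2k)$. $\square$

### 3.2 A Hidden-or-Promoted Lemma

Fix an expert $i\ne1$. Define a *shadow run* in which $w(i)$ is left out of $V$ and $V_a$, and $i$ is never promoted. Only two kinds of random step have different laws in the two runs: a toss in Step 2, and the draw of $(a_t,G_t)$ in Step 3. We show that the chance of promotion compensates for the difference.

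**Lemma 3.5.** *Let $\alpha=1/(3\Lambda^2)$, and suppose $i$ is a scout. Consider a toss, or a draw of $(a_t,G_t)$ with $V\ge k$. Let $\rho$ be the ratio of the real likelihood of the outcome to its shadow likelihood. Let $f$ be the probability that $i$ is promoted immediately afterwards. Then, in the real run,*
$$\mathbb E[\rho^\alpha(1-f)]\le1.$$

*Proof.* Write $w=w(i)\le1$.

*A toss.* Removing $w$ shifts the log-odds by $\Delta=\Lambda w/k\le1$, so $|\ln\rho|\le\Delta$. The real expectation of $\rho$ is $1$ plus the shadow expectation of $(\rho-1)^2$. It is therefore at most $1+3\Delta^2$. Jensen's inequality gives $\mathbb E[\rho^\alpha]\le1+3\alpha\Delta^2=1+f$, and the claim follows.

*A pull.* Let $a^*=e_t(i)$ and $v=w/(V+K\kappa)\le1/2$. If $\pi'$ is the shadow distribution, then $\pi=(1-v)\pi'+v\mathbf 1_{a^*}$. Put $\epsilon_a=1-\pi'(a)/\pi(a)$.

For $a\ne a^*$ we have $-2v\le\epsilon_a\le0$. Also $0\le\epsilon_{a^*}\le v/\pi(a^*)\le1$, and $1-\epsilon_{a^*}\ge\kappa/(1+\kappa)\ge e^{-2\Lambda}$. In particular,
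$$\sum_a\pi(a)\epsilon_a=0,\qquad\sum_a\pi(a)\epsilon_a^2\le\frac{5v^2}{\pi(a^*)}.$$

The outcome $(a,G)$ has density $\pi(a)^2e^{-\pi(a)G}$. Thus $\rho=(1-\epsilon_a)^{-2}e^{-\epsilon_aE}$, where $E=\pi(a)G$ is a standard exponential variable. On the range above, $-\ln(1-\epsilon)\le\epsilon+8\Lambda\epsilon^2$, as one checks separately for $\epsilon\le1/2$ and $\epsilon>1/2$. Since $\Lambda\ge200$,
$$\mathbb E[\rho^\alpha\mid a]=\frac{(1-\epsilon_a)^{-2\alpha}}{1+\alpha\epsilon_a}\le e^{\alpha\epsilon_a+17\alpha\Lambda\epsilon_a^2}\le1+\alpha\epsilon_a+18\alpha\Lambda\epsilon_a^2.$$
Averaging over $a$ gives
$$\mathbb E[\rho^\alpha]\le1+\frac{30}\Lambda\cdot\frac{v^2}{\pi(a^*)}.$$

On the event that $a=a^*$ and $1\le E\le2$, we have $\rho\ge e^{-2}$. We also have $f\ge(v/\pi(a^*))^2$ there, because $w/k\ge v$. Hence
$$\mathbb E[\rho^\alpha f]\ge(e^{-1}-e^{-2})e^{-2\alpha}\frac{v^2}{\pi(a^*)}\ge\frac15\cdot\frac{v^2}{\pi(a^*)}.$$
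Subtracting proves the claim. $\square$

**Lemma 3.6 (Hidden-or-Promoted Lemma).** *With probability at least $1-N^{-50}$, for all $i$ and $t$, either $i$ is a veteran after trial $t$ or $X_t(i)<2R$.*

*Proof.* Fix $i\ne1$ and $t$. Draw in advance the set $\mathcal H$ of dyadic intervals on which $i$ is hired. Let the *transcript* contain all random outcomes except the hiring and promotion coins of $i$. The transcript determines the advice, the losses and the sequence $X_s(i)$. In the shadow run, it is independent of $\mathcal H$.

Let $\mathcal E$ be the following event, which depends only on $\mathcal H$ and the transcript:

- the block reaches trial $t$, with $b_s\le2\Lambda$ for all $s\le t$;
- $X_t(i)\ge2R$;
- the counter of $i$, computed as if $i$ were never promoted, stays below $R$ through trial $t$.

**The event is unlikely in the shadow run.** Fix a transcript satisfying the first two conditions. Then $X_s(i)$ rises by at most $2\Lambda$ per trial. Let $J=\lfloor R/(10\Lambda)\rfloor$. For $0\le j\le2J$, let $t_j$ be the last $s\in[0,t]$ with $X_s(i)\le5\Lambda j$. For $j\ge1$,
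$$X_s(i)-X_{t_{j-1}}(i)\ge3\Lambda\quad\text{for all }s\in[t_j,t].$$
Suppose $i$ is hired on an interval containing $(t_{j-1},t_j]$. By induction it then remains stored through trial $t$. Its counter at that time is at least $X_t(i)-X_{t_{j-1}}(i)\ge R$, so $\mathcal E$ fails.

Consider the $J$ disjoint intervals $(t_{2j-2},t_{2j}]$. Each is covered by at most two adjacent dyadic intervals of less than twice its length. One of these contains $(t_{2j-2},t_{2j-1}]$ or $(t_{2j-1},t_{2j}]$, and we select it. A dyadic interval meets at most three disjoint intervals longer than half its length. So at least $J/3$ distinct intervals are selected, and a hire on any of them rules out $\mathcal E$. The shadow probability of $\mathcal E$ is therefore at most $e^{-pJ/3}\le e^{-4\Lambda^3}$.

**Returning to the real run.** Let $\mathcal L$ be the running product of the likelihood ratios $\rho$, with $\rho=1$ while $i$ is not stored. The hiring and promotion coins of the other experts have the same conditional laws in both runs. So, restricted to outcomes in which $i$ is not promoted, the real law of $\mathcal H$ and the transcript has density at most $\mathcal L$ with respect to the shadow law.

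By Lemma 3.5, the process $\mathcal L^\alpha\mathbf 1[i\text{ not yet promoted}]$, stopped at the first violation of (G1), is a nonnegative supermartingale. By Ville's inequality it exceeds $e^\Lambda$ with probability at most $\kappa$. Otherwise $\mathcal L\le e^{3\Lambda^3}$ as long as $i$ is not promoted. Therefore
$$\Pr[\text{(G1)},\ i\text{ not promoted through trial }t,\ X_t(i)\ge2R]\le\kappa+e^{3\Lambda^3}e^{-4\Lambda^3}\le2\kappa.$$
A union bound over $i$ and $t$, together with Lemma 3.2, finishes the proof. $\square$

### Proof of Proposition 3.1

Assume the conclusions of Lemmas 3.2, 3.4 and 3.6. The first claim is immediate. If the block reaches trial $H$, then (6) and (7) give $P_H\ge7R-2\Lambda\ge6R$. This proves the second claim.

We next show that $X_t(i)\le2R+5\Lambda$ for every expert. For non-veterans this follows from Lemma 3.6. If $i$ is promoted in trial $s$, then $X_s(i)\le X_{s-1}(i)+2\Lambda<2R+2\Lambda$. For expert $1$, take $s=0$. After trial $s$, the weight of $i$ is uncapped and at most $9k$, so $Z_t(i)-Z_s(i)\le2\Lambda$. By (7), $X_t(i)-X_s(i)\le3\Lambda$, as required.

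By (G3) and the definitions of $X$ and $P$,
$$\eta\sum_{s\le t}\big(\ell_s(a_s)-\ell_s(e_s(i))\big)\le X_t(i)-\frac{P_t}2+7\eta^2\nu t+\Lambda\le3R-\frac{P_t}2+7\eta^2\nu t.$$
We have $P_t\ge6R$ if the block ends by its rule, and $P_t\ge-2\Lambda$ in every case. This proves the third claim. $\square$

## 4 The Tight Expected Regret Upper Bound

**Theorem 2.** *For either feedback model, all $2\le K\le N$, $1\le S\le N$ and $T\ge1$, there is an $S$-bit algorithm with $\mathbb E[R_T]=O(\mathcal R\log^7N)$ against every adaptive adversary.*

*Proof.* Let $k=\lfloor S/(C\Lambda^3)\rfloor$ for a large constant $C$. If $k<\Lambda$, then $S=O(\Lambda^4)$ and the claimed bound is $\Omega(T)$, so any fixed arm will do. Otherwise let $\eta$ be the least integer power of two with
$$\eta^2\nu\ge\max\{R/T,\ RK'/k^2\}.$$
We prove the bound $O(\eta\nu T+R/\eta+T/N)$. It is trivial if $\eta\nu>1$, so assume (6). Run blocks one after another.

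**Memory.** Round the losses to multiples of $2^{-\Lambda}$, which changes the regret by at most $T/N$. Abort a block if it would exceed a bound in the first claim of Proposition 3.1, and finish that trial with an arbitrary pull if needed.

The numbers $h(i)$, $Q(i)$ and $P_t$ are then multiples of $2^{-3\Lambda}$ of magnitude $N^{O(1)}$, so they are stored exactly. For each stored expert we also keep its index, its status, its current advice, and the last trial for which it is hired. This takes $O(\Lambda)$ bits per expert and $O(\Lambda^3k)\le S$ bits in total. The stored set is known before the advice arrives, so one pass over the advice suffices.

The variable $G_t$ is used only to produce the rounded value $z_t(a_t)$ and the promotion decisions. Thus all outcomes that affect the state are discrete. With $O(\Lambda)$-bit arithmetic and fresh random bits, their joint law in a trial can be sampled within total variation distance $N^{-20}$. Given any earlier history, an implemented block therefore satisfies Proposition 3.1 with probability at least $1-N^{-10}$.

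**Regret.** The total regret is at most the sum of the regrets of the blocks. There are at most $T$ blocks, each of length at most $H\le7N^2$. So failed blocks contribute at most $THN^{-10}\le T/N$ in expectation. Only the last block can be cut off by the horizon, so the remaining blocks contribute at most $7\eta\nu T+4R/\eta$.

By the choice of $\eta$,
$$\mathbb E[R_T]=O\left(\sqrt{\nu RT}+\frac{T\sqrt{\nu RK'}}k+\frac TN\right).$$
Substituting $R=\Lambda^5N/k$ and $k=\Theta(S/\Lambda^3)$, and using $R_T\le T$, gives $O(\mathcal R\Lambda^7)$. $\square$

## 5 Conclusion

We determined the memory–regret trade-off for bandits with expert advice against adaptive adversaries, up to a polylogarithmic factor in $N$, for every $2\le K\le N$, every horizon, and every memory size up to a constant fraction of $N$. Once $T$ exceeds about $S^2/K$, more trials no longer reduce the average regret.

Two questions remain. The first is to remove the logarithmic factors, which we have not optimized. The second concerns learners that may privately observe a few arms besides the one they pull. Our bandit lower bound does not extend to them, because they can inspect an open pair without closing it.

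## A Technical Preliminaries

We use three standard facts.

- **Ville's inequality.** A nonnegative supermartingale starting at $1$ ever reaches $x$ with probability at most $1/x$.
- **Hoeffding's lemma.** If $Y\in[0,1]$, then $\mathbb E[e^{\theta(Y-\mathbb E Y)}]\le e^{\theta^2/8}$.
- **Chernoff bound.** A binomial variable with mean $\mu$ is at least $x\ge6\mu$ with probability at most $2^{-x}$.

**Proposition A.1.** *Let $Y_1,Y_2,\dots\in[0,1]$ be adapted random variables with conditional means $\mu_1,\mu_2,\dots$. With probability at least $1-e^{-\Lambda}$, every $n$ satisfies $\sum_{j\le n}Y_j\le2\sum_{j\le n}\mu_j+\Lambda$.*

*Proof.* Since $e^y\le1+2y$ on $[0,1]$, the process $\exp(\sum_{j\le n}(Y_j-2\mu_j))$ is a supermartingale. Apply Ville's inequality. $\square$

**Lemma A.2 (the standard level-1 inequality).** *Let $x$ be a uniform vector of signs, let $\mathcal A$ be an event of probability $q>0$, and let $\beta=\mathbb E[x\mid\mathcal A]$. Then $\|\beta\|_2^2\le2\ln(1/q)$.*

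*Proof.* By Jensen's inequality,
$$e^{\|\beta\|_2^2}\le\mathbb E[e^{\langle\beta,x\rangle}\mid\mathcal A]\le\frac1q\prod_i\cosh\beta_i\le\frac1q\,e^{\|\beta\|_2^2/2}.\qquad\square$$
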